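# Limits of Variable Selection and Prediction in Gaussian Function-on-Function Linear Regression with Bounded Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Theory for function-on-function linear regression usually requires square-integrable coefficient surfaces, which excludes concurrent and lagged effects. We study a fixed number $p\ge2$ of Gaussian predictors that act through operators of bounded norm. Suppose that their eigenvalues are $O(l^{-\alpha})$ for a known $\alpha>1$, that they are not nearly collinear, and that the error is Gaussian with a fixed nonzero covariance. We show that the minimax signal variance needed for exact variable selection is of order $n^{-2\alpha/(2\alpha+1)}+n^{1-\alpha}$, up to a logarithmic factor in the second term. The second term dominates when $\alpha<(3+\sqrt{17})/4$, and its lower bound holds even with two predictors and no error. The upper bound is attained by a rule that discards leading principal components of the response. We also determine the sample size needed for prediction, up to universal constants, for all Gaussian predictor and error covariances. One estimator, which requires only a bound on the operator norm, attains it. For polynomially decaying spectra, ridge and principal component regression with design-based tuning lose a power of $n$.

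**Key words and phrases:** Bounded operator, functional data analysis, functional principal component analysis, minimax rate, selection consistency.

## 1. Introduction

Function-on-function linear regression relates a response curve to one or more predictor curves. Each effect is usually modeled as an integral operator with a square-integrable kernel, that is, a Hilbert–Schmidt operator. Optimal rates under this assumption were obtained by Crambes and Mas (2013), Lian (2015), and Imaizumi and Kato (2018). In these results, it suffices to regularize the predictor, for example by truncating its functional principal component (FPC) expansion.

With several predictors, one also wants to know which of them matter. For scalar responses, selection consistency was established by Lian (2013), Kong et al. (2016), and Guo, Li and Hsing (2023). For functional responses, Cai, Xue and Cao (2022) combined FPC expansions of the response and the predictors with a group SCAD penalty, and Boschi et al. (2023) allowed the number of predictors to diverge. These works give sufficient conditions for particular procedures. They do not determine how weak a predictor can be before every procedure fails.

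The application in Cai, Xue and Cao (2022) suggests asking this question outside the Hilbert–Schmidt class. They regress ocean temperature profiles on other water profiles, and the estimated effects of the selected predictors, density and salinity, concentrate near the diagonal. This is natural, because the three variables are physically related at each depth. However, a concurrent effect $X(t)\mapsto\beta(t)X(t)$ is not even compact unless $\beta=0$. Lags and time warps are not compact either.

Mollenhauer, Mücke and Sullivan (2022) formulate regression for bounded operators, and derive rates in the Hilbert–Schmidt case. Chen and Sanz-Alonso (2026) obtain minimax rates for bounded operators between given Sobolev spaces, under operator norm loss. Kneip, Liebl and Otto (2026) estimate a concurrent and a historical effect jointly. We are not aware of selection thresholds for general bounded operators.

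We make three contributions for Gaussian models with fully observed curves.

First, we construct a selection rule for a fixed number of predictors that are not nearly collinear and have eigenvalues $O(l^{-\alpha})$, with $\alpha>1$ known. For operators of bounded norm, it succeeds when every nonzero effect has variance much larger than $n^{-2\alpha/(2\alpha+1)}+n^{1-\alpha}$. The result extends to the Schatten classes between Hilbert–Schmidt and bounded operators.

Second, we show that the first term is necessary for every nonzero error covariance, and that the second is necessary, up to a logarithmic factor, whenever $p\ge2$. The latter is our main result. It holds even for noiseless responses and for any fixed positive bound on the correlation between the predictors.

Third, we give a formula for the minimax prediction risk over the operator norm ball. It holds for all predictor and error spectra, up to universal constants and a factor of two in the sample size. Unlike the Hilbert–Schmidt rates above, its exponent can depend on the decay of the error spectrum.

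Several ideas come from earlier work. The rate $n^{-2\alpha/(2\alpha+1)}$ is familiar from testing with a scalar response (Hilgert, Mas and Verzelen (2013)), and our lower bound for it follows Ingster, Tsybakov and Verzelen (2010). Jin et al. (2023) regularize different output directions differently, for Hilbert–Schmidt classes with a known output basis. Lundborg, Shah and Peters (2022) show that Gaussian conditional independence is not uniformly testable in unrestricted infinite-dimensional models; we quantify a related obstruction under norm, eigenvalue, and correlation bounds. Hiding covariance structure along random directions is a device of Verzelen and Gassiat (2018) and Kong and Valiant (2018).

Section 2 describes the model and the procedures. Section 3 states the results. Section 4 discusses computation and tuning, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model and Estimation Method

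### 2.1. Function-on-function linear model

Let $Y\in L_2(\mathcal T)$ and $X_1,\dots,X_p\in L_2(\mathcal S)$ be centered random functions with finite second moments. We observe $n$ independent copies of $(X,Y)$, where

$$Y=\sum_{j=1}^pB_jX_j+\epsilon=BX+\epsilon. \tag{2.1}$$

Here $X=(X_1,\dots,X_p)$, the $B_j$ are bounded linear operators, and $\epsilon$ is independent of $X$. The strength of the $j$th predictor and the active set are

$$\Delta_j=\mathbb E\|B_jX_j\|^2,\qquad \mathcal A=\{j:\Delta_j>0\}.$$

Let $\Gamma_j,\Gamma,\Gamma_Y$, and $\Sigma$ be the covariance operators of $X_j,X,Y$, and $\epsilon$. Write $\rho_{jl}$ for the eigenvalues of $\Gamma_j$, and $(\rho_l,\psi_l)$ and $(\sigma_k,\nu_k)$ for the eigenpairs of $\Gamma$ and $\Sigma$. Eigenvalues are listed in nonincreasing order. The Schatten norm $\|A\|_r$ is the $\ell_r$ norm of the singular values of $A$, so $\|A\|_2$ is the Hilbert–Schmidt norm and $\|A\|_\infty$ is the operator norm.

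### 2.2. Selection method

Take three disjoint subsamples of size $n_0=\lfloor n/3\rfloor$. From the first, compute the eigenpairs $(\hat\rho_{jl},\hat\psi_{jl})$ and $(\hat w_k,\hat\phi_k)$ of the uncentered empirical covariances $\hat\Gamma_j$ and $\hat\Gamma_Y$, keeping only positive eigenvalues. Let $Q_k$ project onto the orthogonal complement of $\{\hat\phi_i:i\le k\}$, with $Q_0=I$. Given $\alpha>1$ and a constant $K$, set

$$\lambda=Kn^{-\alpha},\qquad m_j=\#\{l:\hat\rho_{jl}\ge\lambda\},\qquad Z_j=\big(\hat\rho_{jl}^{-1/2}\langle X_j,\hat\psi_{jl}\rangle\big)_{l\le m_j}.$$

In each of the other two subsamples, regress $Y$ on $Z=(Z_1,\dots,Z_p)$ by least squares. This gives coefficient curves $\hat\theta^{(1)}_{jl}$ and $\hat\theta^{(2)}_{jl}$ in $L_2(\mathcal T)$. Put

$$m_*=n^{2/(2\alpha+1)},\qquad \gamma=(1+\alpha)/2,\qquad k_l=\lfloor(l/m_*)^\gamma\rfloor.$$

For a threshold $t>0$, define

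$$T_j=\sum_{l\le m_j}\big\langle Q_{k_l}\hat\theta^{(1)}_{jl},Q_{k_l}\hat\theta^{(2)}_{jl}\big\rangle,\qquad \hat{\mathcal A}=\{j:T_j>t\}. \tag{2.2}$$

If $\sum_jm_j>n_0/4$, set $\hat{\mathcal A}=\emptyset$.

The usual FPC method keeps the leading response components, whereas (2.2) removes more of them as $l$ grows. These components carry the most noise, and a bounded operator can send only a limited amount of high-order signal into each of them.

### 2.3. Estimation method

For prediction, suppose that $\|B\|_\infty\le1$, and use the whole sample $(X^{(i)},Y^{(i)})$, $i\le n$. Let $(\hat\rho_l,\hat\psi_l)$ be the eigenpairs of the joint empirical covariance $\hat\Gamma$. The least-squares estimator is given by

$$\tilde B\hat\psi_l=\frac1{n\hat\rho_l}\sum_{i=1}^n\langle X^{(i)},\hat\psi_l\rangle Y^{(i)}\qquad(\hat\rho_l>0).$$

For $h\in\mathbb Z$, let $I_h=\{l:2^{h-1}<\hat\rho_l\le2^h\}$, and let $\Pi_h$ project onto the span of $\{\hat\psi_l:l\in I_h\}$. Let $\operatorname{clip}(A)$ replace each singular value $s$ of $A$ by $\min(s,1)$. With $\|A\|_{(n)}=\|A\hat\Gamma^{1/2}\|_2$, define

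$$\bar B=\sum_h\operatorname{clip}(\tilde B\Pi_h),\qquad \hat B=\underset{\|A\|_\infty\le1}{\operatorname{argmin}}\ \|A-\bar B\|_{(n)}, \tag{2.3}$$

where the minimizer is taken to vanish on the kernel of $\hat\Gamma$.

## 3. Minimax Properties

### 3.1. Variable selection

Fix $p\ge2$, $\alpha>1$, $r\in[2,\infty]$, $\kappa\in(0,1)$, and a trace-class covariance $\Sigma$. We use the following conditions.

(C1) $X$ is jointly Gaussian, and $\epsilon$ is Gaussian with covariance $\Sigma$.

(C2) $\rho_{jl}\le l^{-\alpha}$ for all $j$ and $l$.

(C3) $\|B_j\|_r\le1$ for all $j$.

(C4) $\operatorname{Var}\big(\sum_j\langle f_j,X_j\rangle\big)\ge\kappa\sum_j\operatorname{Var}\langle f_j,X_j\rangle$ for all $f_1,\dots,f_p\in L_2(\mathcal S)$.

Other constants in (C2) and (C3) are handled by rescaling $X$ and $Y$. Condition (C2) imposes no eigenvalue spacing, and the eigenfunctions are unknown. In (C3), $r=2$ gives square-integrable kernels and $r=\infty$ gives bounded operators. Condition (C4) is the basis-free form of condition (C6) of Cai, Xue and Cao (2022).

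Let $\mathcal P(\Delta)$ be the set of laws satisfying (2.1) and (C1)–(C4) with $\Delta_j\ge\Delta$ for all $j\in\mathcal A$. Define

$$\mathcal E_n(\Delta)=\inf_{\tilde{\mathcal A}}\sup_{\mathcal P(\Delta)}\Pr(\tilde{\mathcal A}\ne\mathcal A),\qquad \Delta_n^*=\inf\{\Delta:\mathcal E_n(\Delta)\le1/4\},$$

where the first infimum is over all selection rules. Put

$$\delta_n=n^{-2\alpha/(2\alpha+1)},\qquad \zeta_n=n^{1-2/r-\alpha}.$$

**Theorem 1.** *There are $K=K(p,\alpha)$ and $C=C(p,\alpha,\kappa,\operatorname{tr}\Sigma)$ such that, if $t\ge C(\delta_n+\zeta_n)$ and $\Delta\ge24t$, the rule (2.2) satisfies*

$$\sup_{\mathcal P(\Delta)}\Pr(\hat{\mathcal A}\neq\mathcal A)\le C\Big(\frac{\delta_n}{t}+\frac1{m_*}\Big).$$

**Theorem 2.** *There is $c>0$, not depending on $n$, such that $\mathcal E_n(\Delta)\ge1/3$ for all large $n$ in each of the following cases:*

(a) *$\Sigma\ne0$ and $\Delta\le c\,\delta_n$;*

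(b) *$\Sigma$ is arbitrary, possibly zero, and $\Delta\le c\,\zeta_n(\log n)^{-\alpha-2}$.*

Thus, for every $\Sigma\ne0$,

$$\delta_n+\frac{\zeta_n}{(\log n)^{\alpha+2}}\ \lesssim\ \Delta_n^*\ \lesssim\ \delta_n+\zeta_n. \tag{3.1}$$

**Remark 1.** The bounds (3.1) determine the exponent of $\Delta_n^*$ for all $\alpha$ and $r$. They give the exact order $\Delta_n^*\asymp\delta_n$ whenever $\zeta_n\le\delta_n$. This always holds for $r\le3$, and hence for square-integrable kernels. For bounded operators, it holds if and only if $\alpha\ge(3+\sqrt{17})/4\approx1.78$. For smaller $\alpha$, the threshold is $n^{1-\alpha}$ up to a logarithmic factor, and removing the error altogether does not improve the exponent.

### 3.2. Prediction

Conditions (C1)–(C4) are not assumed in this subsection. For given laws of $X$ and $\epsilon$, let

$$\mathcal M_n=\inf_{\check B}\sup_{\|B\|_\infty\le1}\mathbb E\|(\check B-B)\Gamma^{1/2}\|_2^2$$

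be the minimax excess risk for predicting a new response. Write $\bar\rho_l=\sum_{i>l}\rho_i$ and $\bar\sigma_l=\sum_{k>l}\sigma_k$, and define

$$\Phi_n(\rho)=\sum_{k\ge1}\max_{l\ge k}\min\Big(\rho_l,\frac{l\sigma_k}n\Big)+\sum_{l\ge1}\min\Big(\rho_l,\frac{\bar\sigma_l}n\Big),\qquad \Psi_n=\Phi_n(\rho)+\bar\rho_n. \tag{3.2}$$

**Theorem 3.** *There are universal constants $c,C>0$ such that the following hold for all trace-class $\Gamma$ and $\Sigma$.*

(a) *If $X$ is Gaussian and $n\ge10$, the estimator (2.3) satisfies*
$$\sup_{\|B\|_\infty\le1}\mathbb E\|(\hat B-B)\Gamma^{1/2}\|_2^2\le C\Psi_{\lfloor n/2\rfloor}.$$

(b) *If $\epsilon$ is Gaussian, then $\mathcal M_n\ge c\Psi_n$.*

**Corollary 1.** *If $X$ and $\epsilon$ are Gaussian, $\rho_l\asymp l^{-\alpha}$, and $\sigma_k\asymp k^{-\beta}$, with $\alpha,\beta>1$, then*

$$\mathcal M_n\asymp n^{1-\alpha}+\begin{cases}n^{-\alpha/(\alpha+1)},&\beta>1+1/\alpha,\\ n^{-\alpha/(\alpha+1)}\log n,&\beta=1+1/\alpha,\\ n^{-(\alpha-1)/(\alpha+1-\beta)},&\beta<1+1/\alpha.\end{cases}$$

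**Proposition 1.** *Consider a predictor $x\mapsto\sum_ic_i(x)QY^{(i)}$, where $Q$ is a fixed orthogonal projection and the real weights $c_i(x)$ depend only on $x,X^{(1)},\dots,X^{(n)}$. Its maximum excess risk over $\|B\|_\infty\le1$ is at least*

$$\frac14\min\Big\{\rho_1,\ \sum_l\min(\rho_l,\sigma_1/n)\Big\}.$$

**Remark 2.** Proposition 1 covers ridge regression, FPC regression, and double truncation with a fixed response basis, provided the tuning does not use the responses. In the setting of Corollary 1, its bound has order $n^{-(\alpha-1)/\alpha}$, which always exceeds $\mathcal M_n$ by a power of $n$. For a Brownian predictor and error, $\alpha=\beta=2$, and the two rates are $n^{-1/2}$ and $n^{-2/3}$.

**Remark 3.** If $\beta>1+1/\alpha$ and $\alpha\le(1+\sqrt5)/2$, then $\mathcal M_n\asymp n^{1-\alpha}$. In this range, selection with $r=\infty$ has the same minimax exponent as prediction.

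## 4. Computation and Tuning Parameters

Both procedures can be computed from the $n\times n$ Gram matrices of the curves. Rule (2.2) requires $p+1$ eigendecompositions and two least-squares fits. It uses $\alpha$, but not $\Sigma$. The threshold $t=(\delta_n+\zeta_n)\log\log n$ avoids the constant $C$ of Theorem 1, at the cost of a factor $\log\log n$ in the signal strength.

Estimator (2.3) requires one singular value decomposition per block and one convex problem in an $n\times n$ matrix. It has no truncation parameter. For a bound $\|B\|_\infty\le R$, apply it with $X$ replaced by $RX$. Theorem 3 then holds with $R^2\rho_l$ in place of $\rho_l$, so overstating $R$ by a constant factor does not change the rate.

## 5. Conclusion

In the Gaussian model, allowing bounded operators changes both the limits of function-on-function regression and the methods that attain them. For rough predictors, selection is limited by dependence among components that $n$ curves cannot resolve, even without noise.

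The logarithmic gap in (3.1) remains open. Our selection results also assume fixed $p$, known $\alpha$, and fully observed Gaussian curves, and we have not studied the procedures numerically.

## Appendix

We use three standard facts.

**(F1)** Let $\hat S$ be the empirical covariance of $n$ independent centered Gaussian elements with covariance $S\neq0$. For $x\ge1$, with probability at least $1-e^{-x}$,
$$\|\hat S-S\|_\infty\le C\|S\|_\infty(\sqrt u+u),\qquad u=n^{-1}(\operatorname{tr}S/\|S\|_\infty+x),$$
where $C$ is universal (Koltchinskii and Lounici (2017)). In particular, $(\mathbb E\|\hat S\|_\infty^2)^{1/2}\le C(\|S\|_\infty+\operatorname{tr}S/n)$.

**(F2)** Let $G$ be an $a\times b$ standard Gaussian matrix. For a fixed matrix $D$, $\mathbb E\|DG\|_\infty\le\|D\|_2+\sqrt b\|D\|_\infty$. If $a\ge b\ge2$, the singular values of $G$ lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$, and
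$$\Pr\{s_{\min}(G)\le x\}\le\{e\sqrt a\,x/(a-b+1)\}^{a-b+1}.$$
See Davidson and Szarek (2001) and Halko, Martinsson and Tropp (2011).

**(F3)** For symmetric $A$ with $\|A\|_\infty<1$, let $L_A$ be the density of $N(0,I+A)^{\otimes n}$ relative to $N(0,I)^{\otimes n}$. Gaussian integration gives $\mathbb E_0(L_AL_{A'})=\det(I-AA')^{-n/2}$.

### A. Proof of Theorem 1

Here $C$ may depend on $p,\alpha,\kappa$, and $\operatorname{tr}\Sigma$, and we may assume that $n$ is large. Note that $\operatorname{tr}\Gamma_Y\le C$, $m_*^{-\alpha}=\delta_n$, and $m_*/n^2=\delta_n^2$. Let $P_j$ project onto the span of $\{\hat\psi_{jl}:l\le m_j\}$. Moments involving $P_j$ or $Z$ are conditional on the first subsample.

**Lemma 1.** *For $K=K(p,\alpha)$ large enough, the following hold for all $j$ with probability at least $1-C/m_*$:*

(i) *$\hat\rho_{jl}\le2l^{-\alpha}$ for $l\le m_j$, and $m_j\le n_0/(4p)$;*

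(ii) *$I/2\preceq\operatorname{Cov}(Z_j)\preceq2I$;*

(iii) *$\mathbb E\|B_j(I-P_j)X_j\|^2\le C\zeta_n$;*

(iv) *$\sum_{l\le m_j}\|Q_{k_l}\Gamma_YQ_{k_l}\|_2^2\le Cm_*$.*

**Proof of Lemma 1.** The covariance of $(\Gamma_j+\lambda I)^{-1/2}X_j$ has norm at most one. Its trace is at most
$$\sum_l\min(1,l^{-\alpha}/\lambda)\le\frac{\alpha}{\alpha-1}K^{-1/\alpha}n.$$
Apply (F1) with $x$ a small multiple of $n$. For large $K$, outside an event of probability $pe^{-cn}$,

$$\tfrac34\Gamma_j-\tfrac14\lambda I\preceq\hat\Gamma_j\preceq\tfrac54\Gamma_j+\tfrac14\lambda I\quad\text{for all }j. \tag{A.1}$$

For $l\le m_j$ we have $\lambda\le\hat\rho_{jl}$, so $\hat\rho_{jl}\le\frac53l^{-\alpha}$. Hence $m_j\le(2/K)^{1/\alpha}n$, which proves (i).

On the range of $P_j$ we have $\lambda I\preceq\hat\Gamma_j$. There, (A.1) gives $\frac35\hat\Gamma_j\preceq\Gamma_j\preceq\frac53\hat\Gamma_j$ as quadratic forms, which proves (ii).

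Let $\Gamma_j^\perp=(I-P_j)\Gamma_j(I-P_j)$. By (A.1) and (C2), its $l$th eigenvalue is at most $\min(2\lambda,l^{-\alpha})$. Thus its norm is at most $Cn^{-\alpha}$ and its trace is at most $Cn^{1-\alpha}$. Hölder's inequality gives (iii):
$$\operatorname{tr}(B_j^*B_j\Gamma_j^\perp)\le\|B_j\|_r^2\,\|\Gamma_j^\perp\|_\infty^{2/r}(\operatorname{tr}\Gamma_j^\perp)^{1-2/r}\le C\zeta_n.$$

Finally, $\mathbb E\|Y\|^4\le C$. By Chebyshev's inequality, outside an event of probability $C/m_*$, we have $\operatorname{tr}\hat\Gamma_Y\le C$ and $\|\hat\Gamma_Y-\Gamma_Y\|_2^2\le m_*/n$. Then
$$\|Q_k\Gamma_YQ_k\|_2^2\le2\sum_{i>k}\hat w_i^2+\frac{2m_*}n\le\frac C{k+1}+\frac{2m_*}n.$$
Since $k_l+1\ge\max\{1,(l/m_*)^\gamma\}$, $\gamma>1$, and $m_j\le n$, summation gives (iv). ∎

**Proof of Theorem 1.** Condition on a first subsample for which Lemma 1 holds. Let $\Theta_j$ have columns $\hat\rho_{jl}^{1/2}B_j\hat\psi_{jl}$, $l\le m_j$, and let $\Theta=(\Theta_1,\dots,\Theta_p)$. Then $Y=\Theta Z+U+\epsilon$, where $U=\sum_jB_j(I-P_j)X_j$ and $\mathbb E\|U\|^2\le C\zeta_n$. By (C4) and (ii), $\Lambda=\operatorname{Cov}(Z)\succeq\kappa I/2$.

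By Gaussianity, $Y=\Theta'Z+e$, where $e$ is independent of $Z$ and has covariance $\Omega\preceq\Gamma_Y$. Since $(\Theta'-\Theta)Z=\mathbb E(U\mid Z)$,

$$\|\Theta'-\Theta\|_2^2\le C\zeta_n. \tag{A.2}$$

Let $\mathcal Q$ be the orthogonal projection that applies $Q_{k_l}$ to the $l$th column. The two least-squares estimators are independent and unbiased for $\Theta'$, so $\mu_j=\mathbb ET_j=\|\mathcal Q\Theta_j'\|_2^2$.

*The mean.* If $\Delta_j=0$, then $B_j$ annihilates the observed curves almost surely. Hence $\Theta_j=0$ and $\mu_j\le C\zeta_n$.

In general, (ii) and (iii) give $\Delta_j\le4\|\Theta_j\|_2^2+C\zeta_n$. Moreover, $k_l\ge k$ implies $l\ge m_*k^{1/\gamma}$, and $\|B_j^*\hat\phi_k\|\le1$. By (i), Bessel's inequality, and $\gamma<\alpha$,

$$\|\Theta_j\|_2^2-\|\mathcal Q\Theta_j\|_2^2=\sum_k\sum_{l\le m_j:\,k_l\ge k}\hat\rho_{jl}\langle B_j^*\hat\phi_k,\hat\psi_{jl}\rangle^2\le2m_*^{-\alpha}\sum_{k\ge1}k^{-\alpha/\gamma}\le C\delta_n.$$

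Together with (A.2), this gives $\mu_j\ge\Delta_j/8-C(\delta_n+\zeta_n)$. Under the conditions on $t$ and $\Delta$, we therefore have $\mu_j\le t/2$ for $j\notin\mathcal A$, and $\mu_j\ge2t$ for $j\in\mathcal A$.

*The variance.* By the formula for the mean of an inverse Wishart matrix, each least-squares estimator has covariance
$$\frac{\Omega\otimes\Lambda^{-1}}{n_0-\sum_jm_j-1}\preceq\frac Cn\,\Gamma_Y\otimes I.$$
After applying $\mathcal Q$, its $j$th block thus has covariance $V_j\preceq Cn^{-1}\bigoplus_{l\le m_j}Q_{k_l}\Gamma_YQ_{k_l}$. By independence and (iv),

$$\operatorname{Var}(T_j)=2\langle\mathcal Q\Theta_j',V_j\mathcal Q\Theta_j'\rangle+\|V_j\|_2^2\le C\Big(\frac{\mu_j}n+\frac{m_*}{n^2}\Big)\le C(\mu_j\delta_n+\delta_n^2).$$

By Chebyshev's inequality, each $j$ is misclassified with probability at most $C\delta_n/t$. A union bound completes the proof. ∎

### B. Proof of Theorem 2

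For part (b), we construct two models whose covariances differ in one sign along a long cycle. That sign determines whether $X_2$ is active. The next lemma shows that the sign is very hard to detect when the variables lie along unknown directions.

Let $A_+$ and $A_-$ be symmetric $N\times N$ matrices with operator norms less than one. Call an index $a$ a *cut* if, after deleting row and column $a$ from both matrices, $A_-=JA_+J$ for some diagonal sign matrix $J$.

Let $u_1,\dots,u_N$ be independent uniform unit vectors in $\mathbb R^m$, and let $U=\operatorname{diag}(u_1,\dots,u_N)\in\mathbb R^{Nm\times N}$. Let $\mathbb P_\pm$ be the mixture of $N(0,I+UA_\pm U^T)^{\otimes n}$ over $U$.

**Lemma 2.** *There is a universal $C_*\ge1$ such that, if there are at least $q$ cuts and $m\ge2n\ge4$, then*
$$\operatorname{TV}(\mathbb P_+,\mathbb P_-)^2\le C_*^N(n/m)^q.$$

**Proof of Lemma 2.** Let $U'$ be an independent copy of $U$. Put $d_a=\langle u_a,u_a'\rangle$ and $D=\operatorname{diag}(d_a)=U^TU'$. By the Cauchy–Schwarz inequality and (F3), $4\operatorname{TV}^2\le\mathbb EH(d)$, where

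$$H=F_{++}+F_{--}-F_{+-}-F_{-+},\qquad F_{ss'}(d)=\det(I-A_sDA_{s'}D)^{-n/2}.$$

The $d_a$ are independent and symmetric. We may therefore replace $H$ by its average $\bar H$ over all coordinatewise sign changes.

Hölder's inequality for Schatten norms gives $|\operatorname{tr}\{(A_sDA_{s'}D)^k\}|\le\sum_a|d_a|^{2k}$, also for complex $d$. Hence

$$F_{ss'}(d)=\exp\Big[\frac n2\sum_{k\ge1}\frac1k\operatorname{tr}\{(A_sDA_{s'}D)^k\}\Big]$$

is holomorphic on the polydisc $\max_a|d_a|<1$, and

$$|\bar H(d)|\le4\prod_a(1-|d_a|^2)^{-n/2}. \tag{B.1}$$

Suppose that $a$ is a cut and $d_a=0$. Then the traces do not involve row or column $a$. It follows that $F_{--}(d)=F_{++}(d)$ and $F_{+-}(d)=F_{-+}(d)=F_{++}(Jd)$, so $\bar H(d)=0$.

Let $\mathcal C$ be a set of $q$ cuts. Because $\bar H$ is even in each variable, $\bar H(d)/\prod_{a\in\mathcal C}d_a^2$ is holomorphic. For real $d$, apply the maximum principle to this quotient on the polydisc with radii $\max(|d_a|,n^{-1/2})$. By (B.1) and $(1-1/n)^{-n/2}\le2$,

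$$|\bar H(d)|\le4\cdot2^N\prod_{a\in\mathcal C}(nd_a^2)\prod_{a=1}^N(1-d_a^2)^{-n/2}. \tag{B.2}$$

Each $d_a$ has density $c_m(1-x^2)^{(m-3)/2}$ on $(-1,1)$, with $c_m\asymp\sqrt m$ and second moment $1/m$. Therefore

$$\mathbb E(1-d_a^2)^{-n/2}=\frac{c_m}{c_{m-n}}\le C,\qquad \mathbb E\,d_a^2(1-d_a^2)^{-n/2}=\frac{c_m}{c_{m-n}(m-n)}\le\frac Cm.$$

Taking expectations in (B.2) proves the lemma. ∎

We now construct the cycle. For $q\ge2$, set $b=1/(8\sqrt q)$ and $\eta=(1-\kappa)/(4\sqrt q)$. Let $g_1,\dots,g_q,g_1',\dots,g_q',w_1,w_2,e$ be independent standard normal variables, and put
$$g_{q+1}=\eta(w_1+w_2)/\sqrt2,\qquad g'_{q+1}=\eta(w_1-w_2)/\sqrt2.$$
For $a=1,\dots,q$, define
$$v_a=\frac{g_a-g_{a+1}}2,\qquad v_a'=\frac{g_a'-g_{a+1}'}2,\qquad y_\pm=b(g_1\pm g_1')+e.$$
Telescoping gives

$$\begin{aligned}y_+&=2b\sum_a(v_a+v_a')+\sqrt2\,b\eta\,w_1+e,\\ y_-&=2b\sum_a(v_a-v_a')+\sqrt2\,b\eta\,w_2+e.\end{aligned} \tag{B.3}$$

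Both coefficient vectors have Euclidean norm at most one. We will assign $(v,v',w_1)$ to the first predictor and $w_2$ to the second. Let $I+A_\pm$ be the covariance matrix of $(v,v',w_1,w_2,y_\pm)$, so that $N=2q+3$.

**Lemma 3.** *We have $\|A_\pm\|_\infty<1$, and the $q$ indices of $v'$ are cuts. The absolute correlation of $w_2$ with any nonzero linear combination of $(v,v',w_1)$ is at most $1-\kappa$.*

**Proof of Lemma 3.** The vector is an invertible linear image of the $N$ independent normal variables. With $b=\eta=0$, this map would have norm at most one. Its norm is thus at most $1+\eta/2+\sqrt2b<\sqrt2$. Hence the eigenvalues of $I+A_\pm$ lie in $(0,2)$.

The two matrices differ only in the sign of $\operatorname{Cov}(y_\pm,v_1')=\pm b/2$. For $a<q$, the variable $v_a'$ is correlated only with its neighbors in the chain $y_\pm,v_1',\dots,v_q'$. After deleting any $v_a'$, changing the signs of $v_1',\dots,v_{a-1}'$ therefore turns $A_+$ into $A_-$.

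Finally, let $f=\sum_a(c_av_a+c_a'v_a')+cw_1$, and put $c_0=c_0'=0$. Keeping only the contributions of $g_a$ and $g_a'$ for $a\le q$, we obtain
$$\operatorname{Var}f\ge\frac14\sum_{a=1}^q\{(c_a-c_{a-1})^2+(c_a'-c_{a-1}')^2\}\ge\frac{c_q^2+c_q'^2}{4q}.$$
Also, $\operatorname{Cov}(f,w_2)^2=\eta^2(c_q-c_q')^2/8$. The squared correlation is thus at most $q\eta^2\le(1-\kappa)^2$. ∎

**Proof of Theorem 2(b).** Take $q=\lceil\log n\rceil$ and $m=Ln$, where $L\ge e^4C_*^2$ is a fixed integer.

*Step 1: many hidden copies.* For each of the $N$ indices $a$, draw independently a uniform orthonormal frame $u_{a1},\dots,u_{am}$ in $\mathbb R^{2m}$. Let $U_i=\operatorname{diag}(u_{1i},\dots,u_{Ni})$. For signs $s_1,\dots,s_m$, draw $n$ observations from
$$N\Big(0,\ I+\sum_{i=1}^mU_iA_{s_i}U_i^T\Big),$$
and mix over the frames.

Suppose that we change only $s_i$, and condition on $U_{i'}$ for all $i'\ne i$. The coordinates along those directions have the same law under both signs and are independent of the remaining coordinates. The remaining coordinates follow the mixtures of Lemma 2, in dimension $m+1$.

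Changing the signs one at a time, we find that the all-plus and all-minus mixtures have total variation distance at most

$$m\{C_*^{2q+3}L^{-q}\}^{1/2}\le Ln\,C_*^{3/2}e^{-2q}\to0. \tag{B.4}$$

Write an observation from either mixture as $(\xi_1,\xi_2,y)$. Here $\xi_1$ contains the blocks for $(v,v',w_1)$, $\xi_2$ is the block for $w_2$, and $y$ is the last block. By (B.3),

$$y=R_\pm(\xi_1,\xi_2)+E, \tag{B.5}$$

where the linear map $R_\pm$ depends on the frames and has norm at most one. The vector $E\sim N(0,I_{2m})$ is independent of the frames and of $(\xi_1,\xi_2)$.

*Step 2: removing the error.* Add an independent predictor block $W\sim N(0,I_m)$. As part of the prior, draw a $2m\times m$ matrix $G$ with independent $N(0,4/m)$ entries. Consider the noiseless response

$$\tilde y=R_\pm(\xi_1,\xi_2)+GW. \tag{B.6}$$

Let $\mathbf W$ be the $n\times m$ matrix of observations of $W$. Given $\mathbf W$, the columns of $\mathbf WG^T$ are independent $N(0,S)$ vectors, with $S=4\mathbf W\mathbf W^T/m$. Since $m\ge16n$, (F2) shows that $S\succeq I_n$ with probability tending to one.

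On this event, data from (B.6) can be generated from data from (B.5): draw $\mathbf W$, and add independent $N(0,S-I_n)$ vectors to the columns of the response matrix. This randomization depends on neither the sign nor the frames. By (B.4), the two mixture laws of the sample of $(\xi_1,W,\xi_2,\tilde y)$ are at distance $o(1)$.

By (F2), $\Pr(\|G\|_\infty\le6)\to1$. We condition the prior on this event, which changes the distance by $o(1)$.

*Step 3: checking the conditions.* Put $M=(4q+3)m$, $\varrho=M^{-\alpha}/2$, and $h=(2m)^{-1/r}/7$. Using fixed isometric embeddings into the function spaces, set

$$X_1=\sqrt\varrho\,(\xi_1,W),\qquad X_2=\sqrt\varrho\,\xi_2,\qquad Y=h\sqrt\varrho\,\tilde y+\epsilon.$$

Let the other predictors be independent and inactive, with fixed Gaussian laws satisfying (C2). Adding these predictors and $\epsilon$ cannot increase the distance.

The covariances of $X_1$ and $X_2$ have rank at most $M$ and norm at most $M^{-\alpha}$, so (C2) holds. Each $B_j$ has rank at most $2m$ and norm at most $7h$, so (C3) holds. Given the frames, the copies and the remaining coordinates are independent. By Lemma 3, correlations between linear functionals of $X_1$ and $X_2$ are at most $1-\kappa$ in absolute value, which gives (C4).

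Under the plus sign, $\Delta_2=0$. Under the minus sign,
$$\Delta_2=2b^2\eta^2h^2\varrho m\ge c\,q^{-2}m^{1-2/r}(qm)^{-\alpha}\ge c'\zeta_n(\log n)^{-\alpha-2}.$$
In each copy, the first predictor contributes $b(g_1+g_1')$ or $b(g_1-g_1')-\sqrt2b\eta w_2$. Hence $\Delta_1\ge2b^2h^2\varrho m$ under both signs.

Both priors are thus supported on $\mathcal P(\Delta)$ when $\Delta\le c'\zeta_n(\log n)^{-\alpha-2}$. Their active sets are $\{1\}$ and $\{1,2\}$, so $\mathcal E_n(\Delta)\ge1/2-o(1)$. ∎

**Proof of Theorem 2(a).** Since $\mathcal E_n$ is nonincreasing, take $\Delta=c\delta_n$. Let $m=\lceil m_*\rceil$. Take independent predictors, with $X_1$ an isometric image of $m^{-\alpha/2}\xi$, where $\xi\sim N(0,I_m)$.

We compare $B=0$ with the model $BX=\langle\theta,\xi\rangle\nu_1$, where $\theta$ is uniform on $\{\pm\sqrt{\Delta/m}\}^m$. Here $\Delta_1=\Delta$, and $B_1$ has rank one and squared norm $\Delta m^\alpha\le1$ for small $c$. Only $(\xi,\langle Y,\nu_1\rangle)$ is informative.

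Under $B=0$, replace the variance $\sigma_1$ of $\langle Y,\nu_1\rangle$ by $\sigma_1+\Delta$. This changes the law of the sample by $O(\sqrt n\Delta)=o(1)$ in total variation. Let $\theta'$ be an independent copy of $\theta$, and put $x=\langle\theta,\theta'\rangle/(\sigma_1+\Delta)$. By (F3), the chi-squared divergence of the mixture from the modified null satisfies, for large $n$,

$$1+\chi^2=\mathbb E(1-x)^{-n}\le\mathbb Ee^{nx+nx^2}\le\exp\Big(\frac{n\Delta^2}{\sigma_1^2}+\frac{n^2\Delta^2}{2m\sigma_1^2}\Big)\le\exp\Big\{o(1)+\frac{c^2}{2\sigma_1^2}\Big\}.$$

For small $c$, the distance between the null and the mixture is eventually below $1/3$. Hence $\mathcal E_n(\Delta)\ge1/3$. ∎

### C. Proofs for Section 3.2

Constants in the proof of Theorem 3 are universal. Write $a_k(\rho)=\max_{l\ge k}\min(\rho_l,l\sigma_k/n)$.

**Lemma 4.** *For any design and $\|B\|_\infty\le1$, the conditional expectation of $\|\hat B-B\|_{(n)}^2$ given the design is at most $80\Phi_n(\hat\rho)$.*

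**Proof of Lemma 4.** Let $A$ and $E$ act on an $N$-dimensional space, with $\|A\|_\infty\le1$. Let $P$ project onto the span of $\nu_1,\dots,\nu_k$. By Weyl's inequality, $A+PE$ has at most $k$ singular values above one. Thus $\operatorname{clip}(A+PE)-A$ has rank at most $2k$ and norm at most two.

Clipping is the Hilbert–Schmidt projection onto a convex set, so it is 1-Lipschitz. Therefore

$$\|\operatorname{clip}(A+E)-A\|_2^2\le\min\{4N,\ 16k+2\|(I-P)E\|_2^2\}. \tag{C.1}$$

Given the design, $(\tilde B-B)\hat\psi_l$ is centered with covariance $\Sigma/(n\hat\rho_l)$. For a nonempty block, put $N_h=|I_h|$ and $L_h=\max I_h$. Applying (C.1) and optimizing over $k$, we see that the block contributes to the expectation of $\|\bar B-B\|_{(n)}^2$ at most 16 times

$$\min\Big\{N_h2^h,\sum_k\min\Big(2^h,\frac{N_h\sigma_k}n\Big)\Big\}\le\sum_{k\le L_h}\min\Big(2^h,\frac{N_h\sigma_k}n\Big)+N_h\min\Big(2^h,\frac{\bar\sigma_{L_h}}n\Big).$$

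The last terms sum over $h$ to at most $2\sum_l\min(\hat\rho_l,\bar\sigma_l/n)$.

For the other terms, fix $k$. Each block with $L_h\ge k$ satisfies $\hat\rho_{L_h}\le a_k(\hat\rho)$ or $L_h\sigma_k/n\le a_k(\hat\rho)$. Over blocks of the first kind, $\sum2^h\le4a_k(\hat\rho)$. Over blocks of the second kind, $\sum N_h\sigma_k/n\le a_k(\hat\rho)$.

This proves the bound for $\bar B$. The convex projection in (2.3) does not increase the distance to $B$. ∎

**Proof of Theorem 3(a).** Write $X=\sum_l\sqrt{\rho_l}\,\xi_l\psi_l$, with independent standard normal $\xi_l$, and let $m=\lfloor n/2\rfloor$. Let $\mu$ be the smallest eigenvalue of the empirical covariance of $(\xi_1,\dots,\xi_m)$. Let $\tau$ be the sample mean of $\sum_{l>m}\rho_l\xi_l^2$.

The operator $D=\hat B-B$ has norm at most two. Splitting $X$ after its $m$th component gives

$$\|D\Gamma^{1/2}\|_2^2\le\mu^{-1}\big(2\|D\|_{(n)}^2+8\tau\big)+4\bar\rho_m. \tag{C.2}$$

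Since $n\ge10$, (F2) gives $\Pr(\mu\le x)\le(2e)^6x^3$, and hence $\mathbb E\mu^{-2}\le C$. Also, $\mathbb E\tau^2\le3\bar\rho_m^2$.

By the min-max principle, $\hat\rho_l$ is at most the norm of the empirical covariance of $\sum_{i\ge l}\sqrt{\rho_i}\xi_i\psi_i$. It vanishes for $l>n$. Thus (F1) gives

$$(\mathbb E\hat\rho_l^2)^{1/2}\le C(\rho_l+\bar\rho_n/n)\,1\{l\le n\}. \tag{C.3}$$

If $\sigma_k=0$, then $a_k(\hat\rho)=0$. Otherwise, let $l(k)$ be the first $l\ge k$ with $\rho_l\le a_k(\rho)$. For $k\le l<l(k)$, we must have $l\sigma_k/n\le a_k(\rho)$. Hence $a_k(\hat\rho)\le a_k(\rho)+\hat\rho_{l(k)}$.

By (C.3), the $k$th term in either sum defining $\Phi_n(\hat\rho)$ has $L_2$ norm at most $C$ times its population counterpart, plus $C1\{k\le n\}\bar\rho_n/n$. Minkowski's inequality yields $\{\mathbb E\Phi_n(\hat\rho)^2\}^{1/2}\le C\Psi_n$.

Lemma 4, (C.2), and the Cauchy–Schwarz inequality now bound the risk by $C(\Psi_n+\bar\rho_m)\le C'\Psi_m$. ∎

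**Lemma 5.** *Let $\epsilon$ be Gaussian. Consider finitely many finite rectangles $K_h\times J_h\subset\mathbb N^2$, where the $K_h$ are pairwise disjoint and so are the $J_h$. Suppose that, on each rectangle, numbers $v_{kl}$ and $z_k$ satisfy*
$$0\le v_{kl}\le z_k\le1/|J_h|,\qquad\sum_{k\in K_h}z_k\le4,\qquad\rho_lv_{kl}\le\sigma_k/n.$$
*Then $\mathcal M_n\ge c\sum_{k,l}\rho_lv_{kl}$.*

**Proof of Lemma 5.** For independent uniform signs $\omega_{kl}$, let $S_h=(\omega_{kl}\sqrt{v_{kl}})$ on $K_h\times J_h$. The contraction principle and the comparison of signs with Gaussian variables (Ledoux and Talagrand (1991, Chapter 4)), followed by (F2), give
$$\mathbb E\|S_h\|_\infty\le\sqrt{\pi/2}\ \mathbb E\|\operatorname{diag}(\sqrt{z_k})G\|_\infty\le3\sqrt{\pi/2}<4.$$
Hence at least three quarters of the sign patterns on each rectangle satisfy $\|S_h\|_\infty\le16$.

Draw uniformly from these patterns, independently over $h$. Let $B$ have the block-diagonal matrix $\bigoplus_hS_h/16$ with respect to $(\nu_k)$ and $(\psi_l)$, so that $\|B\|_\infty\le1$.

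Fix $(k,l)$ with $\rho_lv_{kl}>0$. With prior probability at least $2/3$, flipping $\omega_{kl}$ gives another admissible pattern. The Kullback–Leibler divergence within such a pair is $n\rho_lv_{kl}/(128\sigma_k)\le1/128$. By the two-point bound (Tsybakov (2009, Chapter 2)), the Bayes squared error for $\langle\nu_k,B\psi_l\rangle$ is at least $cv_{kl}$. Multiply by $\rho_l$ and sum. ∎

**Proof of Theorem 3(b).** We treat the three parts of $\Psi_n$ in turn. It suffices to bound finite partial sums with a uniform constant.

*The first sum.* For each $k$ with $a_k=a_k(\rho)>0$, choose $l_k\ge k$ attaining the maximum. For $h\ge0$, put $k$ in $K_h$ if $2^{h+1}-1\le l_k<2^{h+2}-1$. Then $|K_h|\le2^{h+2}$. Set
$$J_h=\{2^h,\dots,2^{h+1}-1\},\qquad z_k=2^{-h},\qquad v_{kl}=a_k/(l_k\rho_l).$$
The conditions of Lemma 5 hold because $\rho_l\ge\rho_{l_k}\ge a_k$ and $a_k/l_k\le\sigma_k/n$. Moreover, $\sum_{l\in J_h}\rho_lv_{kl}\ge a_k/4$. Thus $\mathcal M_n\ge c\sum_ka_k$.

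*The second sum.* If $\bar\sigma_l\le l\sigma_l$, the $l$th term is at most $a_l$, and is already accounted for. Group the other indices with $\rho_l>0$ into sets $J_h$ according to $2^{h-1}<\bar\sigma_l\le2^h$. With $u=\max J_h$, set

$$K_h=\{k>u:\bar\sigma_{k-1}>\bar\sigma_u/2\},\qquad z_k=\frac{\sigma_k}{\bar\sigma_u},\qquad v_{kl}=z_k\min\Big(1,\frac{\bar\sigma_u}{n\rho_l}\Big).$$

Then $\sum_{k\in K_h}z_k\in[1/2,1]$, $z_k\le\sigma_u/\bar\sigma_u<1/u\le1/|J_h|$, and $\rho_lv_{kl}\le\sigma_k/n$. Also,
$$\sum_{k\in K_h}\rho_lv_{kl}\ge\tfrac14\min(\rho_l,\bar\sigma_l/n).$$
For $k\in K_h$, we have $2^{h-2}<\bar\sigma_{k-1}\le2^h$. The sets $K_h$ with $h$ of a given parity are therefore disjoint. Apply Lemma 5 to each parity.

*The tail.* Fix $L>n$. Let $B$ map the span of $\psi_1,\dots,\psi_L$ onto a fixed $L$-dimensional response subspace by a Haar orthogonal matrix $O$, and let it vanish on the orthogonal complement. Within this span, let $P$ project onto the space generated by the projections of the $n$ observed predictors.

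Given the design, $O'=O(2P-I)$ has the same law as $O$ and produces the same responses. By the parallelogram identity, the Bayes risk is at least
$$\tfrac14\mathbb E\|(O-O')\Gamma_L^{1/2}\|_2^2=\mathbb E\operatorname{tr}\{(I-P)\Gamma_L\}\ge\sum_{n<l\le L}\rho_l,$$
where $\Gamma_L=\operatorname{diag}(\rho_1,\dots,\rho_L)$. Letting $L\to\infty$ gives $\mathcal M_n\ge\bar\rho_n$. ∎

**Proof of Corollary 1.** Here $\bar\rho_n\asymp n^{1-\alpha}$. Since $\bar\sigma_l\asymp l\sigma_l$, the second sum in (3.2) is bounded by a multiple of the first. Moreover,
$$a_k(\rho)\asymp\min\{k^{-\alpha},(nk^\beta)^{-\alpha/(\alpha+1)}\}.$$
If $\beta>1+1/\alpha$, the sum of these terms has order $n^{-\alpha/(\alpha+1)}$. Otherwise, splitting the sum at $k=n^{1/(\alpha+1-\beta)}$ gives the other two cases. In each case $\Psi_{\lfloor n/2\rfloor}\asymp\Psi_n$, so Theorem 3 applies. ∎

**Proof of Proposition 1.** We may assume $\sigma_1>0$. If $\|Q\nu_1\|^2\le1/2$, the operator $Bx=\langle x,\psi_1\rangle\nu_1$ gives risk at least $\rho_1/2$.

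Otherwise, $\operatorname{tr}(Q\Sigma Q)\ge\sigma_1/2$. Let $B$ be an isometry, let $s=\sigma_1/(2n)$, and put $\hat S=QB\hat\Gamma B^*Q$. Given the design, the risk at $x$ is at least
$$\min_{c\in\mathbb R^n}\Big\{\Big\|\sum_ic_iQBX^{(i)}-Bx\Big\|^2+ns\|c\|^2\Big\}=s\langle Bx,(\hat S+sI)^{-1}Bx\rangle.$$
The $l$th eigenvalue of $S=\mathbb E\hat S$ is at most $\rho_l$. By operator convexity of the inverse and von Neumann's trace inequality, the risk is at least
$$\operatorname{tr}\Gamma-\operatorname{tr}\{B\Gamma B^*S(S+sI)^{-1}\}\ge\sum_l\frac{s\rho_l}{s+\rho_l}\ge\frac14\sum_l\min(\rho_l,\sigma_1/n).\qquad∎$$
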